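Claude

*Autonomous unpublished manuscript*

*Article*

# Convergence Rates of the Entropic Estimator for Linear Inverse Problems with Symmetric Noise

**Abstract:** We study the entropic estimator of Golan and Gzyl in the linear model with $N$ independent, identically distributed, symmetric errors. The error law serves as the noise prior, its Laplace transform has an open domain, and the true signal has finite entropic cost $\kappa(\beta)$. For noise bounded by one and any design of rank $r$, the expected sum of squared prediction errors is at most a universal constant times $\kappa(\beta)+r^{2/3}N^{1/3}$. The second term is optimal in the worst case. For bounded, well-conditioned regressors of fixed dimension, the estimation error is $O_P(N^{-1/3}\ln N)$ even if the noise is unbounded. A Baire-generic bounded noise law admits no exponent larger than $1/3$, so root-$N$ normality fails in general. For the same designs, an interior signal and any unimodal noise density, we prove that the root-$N$ normal limit does exist. We identify its covariance, which vanishes exactly when an entropy integral diverges.

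**Keywords:** maximum entropy in the mean; Cramér transform; risk bounds; cube-root rate; asymptotic normality

## 1. Introduction

The noise in an inverse problem need not be Gaussian, smooth or even continuous. One attraction of the entropic estimator of Golan and Gzyl [1], which extends the Generalized Maximum Entropy (GME) method [2], is that it accepts such a noise model as it stands. The law of the errors becomes the reference measure, and the estimate comes from a convex program. We ask how accurate that estimate is when no regularity is imposed on the law.

The main result of [1], Proposition 4.2, concerns the model $y=X\beta+\varepsilon$ with $K$ fixed and $X'X/N\to W>0$. It states that the estimator $\beta^*$ is consistent and that $\sqrt N(\beta^*-\beta)$ tends to $\mathcal N(0,\sigma^2W^{-1})$, where $\sigma^2$ is the noise variance. Lemma 4.6 there adds mean-square consistency.

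The argument has two difficulties. Read literally, the last clause of Assumption 4.1 in [1] contradicts $W>0$, as one sees by applying it to a column of $X$. Also, Lemma 4.3 in [1] places the Lagrange multipliers in the column space of $X$, which in a location model would make all residuals equal. We therefore retain the substantive hypotheses, symmetric noise with exponential moments, and determine what follows from them.

This paper has four aims. Throughout, the true signal has finite entropic cost.

1. For bounded noise, we replace consistency by a finite-sample risk bound that holds for every design, dimension and rank (Theorem 4.1).
2. We show that this bound is sharp, and that root-$N$ consistency fails for a generic bounded noise law (Theorem 4.2).
3. For regular designs, we extend the cube-root rate to unbounded noise, with a logarithmic loss (Theorem 4.3).
4. For regular designs and an interior signal, we prove a normal limit, possibly degenerate, for every unimodal noise density (Theorem 4.4).

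It is known that maximum entropy in the mean amounts to minimizing Cramér transforms (Le Besnerais *et al.* [3]; Vaisbourd *et al.* [4]). The closest statistical result is that of Mittelhammer, Cardell and Marsh [5]. They prove asymptotic normality of GME, with a sandwich covariance, when the errors stay away from the ends of the prior's range. This excludes the case in which the prior is the error law. General results on convex M-estimation (Bai, Rao and Wu [6]; Hjort and Pollard [7]) assume a square-integrable score and a smooth mean score, and neither is available here in general. Knight [8] studies limit laws of the related analytic center estimator. Yi and Neykov [9] give finite-sample bounds for estimators that are feasible under bounded noise, and these rely on the mass near the endpoints. King-Roskamp *et al.* [10] obtain rates in a different sample size, the number of examples used to learn the signal prior.

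Our proofs borrow the clipping of the score from Huber [11] and one-sided empirical bounds in the spirit of Mendelson [12]. The exponent $1/3$ reflects a balance between drift and variance like that in Kim and Pollard [13]. The new step is to derive the required curvature from the fact that the loss is the Cramér transform of the sampling law.

Section 2 defines the estimator and Section 3 gives examples. Section 4 states the theorems, Section 5 compares methods, and Section 6 concludes. The proofs are in the Appendices.

## 2. Problem Statement and Solution

### 2.1. Notation and Problem Statement

We observe $y=X\beta+\varepsilon$, where $X$ is a fixed $N\times K$ matrix with rows $x_i'$.

**Assumption 2.1.** The errors are i.i.d. with a symmetric nondegenerate law $q$, and the noise prior is $Q_n=q^{\otimes N}$. The function $\Lambda(t)=\ln\int e^{tv}dq(v)$ is finite exactly on an open interval $(-t_0,t_0)$, with $0<t_0\le\infty$.

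**Assumption 2.2.** The signal prior $Q_s$ is a probability law on $\mathbb R^K$ whose log-Laplace transform $\Lambda_s$ has an open domain. The convex conjugate $\kappa$ of $\Lambda_s$ satisfies $\kappa(\beta)<\infty$.

**Comment.** The case $t_0=\infty$ is the moment hypothesis of [1, Lemma 4.1]. The entropic cost $\kappa$ is nonnegative and coercive. It is finite in the interior of $C_s$, the closed convex hull of the support of $Q_s$ [14, Chapter 9].

### 2.2. The Solution

In [1] one minimizes the concentrated entropy
$$\Sigma(\lambda)=\Lambda_s(-X'\lambda)+\sum_i\Lambda(-\lambda_i)+\langle\lambda,y\rangle$$
and sets $\beta^*=\nabla\Lambda_s(-X'\lambda^*)$. Let $\rho$ be the convex conjugate of $\Lambda$. The following duality is standard [3,4].

**Lemma 2.1.** If $\Sigma$ attains its minimum, then $\beta^*$ is the unique minimizer of
$$F(z)=\kappa(z)+\sum_i\rho(y_i-x_i'z).$$

**Proof.** The Fenchel–Young inequality gives $F(z)\ge-\Sigma(\lambda^*)$. Equality holds exactly when $z=\nabla\Lambda_s(-X'\lambda^*)$ and $y_i-x_i'z=\Lambda'(-\lambda_i^*)$ for all $i$. Since $\nabla\Sigma(\lambda^*)=0$, these conditions hold at $z=\beta^*$. ∎

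The minimum of $\Sigma$ can fail to exist, for example with two-point noise. However, $F$ is lower semicontinuous, coercive and almost surely finite at $\beta$. From now on, $\beta^*$ denotes any measurable minimizer of $F$. From $F(\beta^*)\le F(\beta)$ we get
$$\sum_i\big[\rho(\varepsilon_i-x_i'(\beta^*-\beta))-\rho(\varepsilon_i)\big]\le\kappa(\beta).\tag{1}$$

The post-data laws of the errors have the form $dq_t=e^{tv-\Lambda(t)}dq$. Their means and variances are $m(t)=\Lambda'(t)$ and $\sigma_t^2=\Lambda''(t)$. Let $J=(-b,b)$, with $b\le\infty$, be the interior of the convex hull of the support of $q$. Then $m$ is an increasing bijection from $(-t_0,t_0)$ onto $J$. Its inverse is the score $\psi=\rho'$, and $\psi'(m(t))=\sigma_t^{-2}$. Define
$$G(t)=e^{\Lambda(t)-tm(t)}=e^{-\rho(m(t))},\qquad I(T)=\int_0^TtG(t)\,dt .$$
Thus $\ln G(t)$ is the entropy of $q_t$ relative to $q$. When both moments are finite, put
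$$\tau^2=\frac{E\psi(\varepsilon_1)^2}{[E\psi'(\varepsilon_1)]^2}.$$

## 3. Closed Form Examples

### 3.1. Normal Noise

Here $\psi(v)=v/\sigma^2$ and $G(t)=e^{-\sigma^2t^2/2}$. Hence $I(\infty)=\sigma^{-2}$ and $\tau^2=\sigma^2$.

### 3.2. Laplace Noise

For the density $e^{-|v|}/2$ we have $t_0=1$ and $\psi(v)=v/(1+\sqrt{1+v^2})$. Integration by parts gives $\mu:=E\psi'(\varepsilon_1)=E\psi(|\varepsilon_1|)$.

On $(0,\infty)$, the function $\psi(v)-\mu v$ changes sign once, from positive to negative, and it has mean zero under the law of $|\varepsilon_1|$. Its product with the increasing function $\psi(v)+\mu v$ therefore has negative mean. It follows that $\tau^2<\sigma^2$.

### 3.3. Noise Bounded Above and Below

Let the density be proportional to $(1-|v|)^{\alpha-1}$ on $(-1,1)$, with $\alpha\ge1$. As $t\to\infty$, we have $e^{\Lambda(t)}\asymp e^tt^{-\alpha}$ and $1-m(t)=O(1/t)$. So $G(t)\asymp t^{-\alpha}$, and $I(\infty)$ is finite exactly when $\alpha>2$.

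## 4. Main Results

Assumptions 2.1 and 2.2 are in force throughout.

### 4.1. The Risk Bound and Its Sharpness

**Theorem 4.1.** There is a universal constant $C$ with the following property. If the noise is bounded, so that $b<\infty$, then for all $N$ and $K$ and every design $X$ of rank $r$,
$$E\|X(\beta^*-\beta)\|^2\le Cb^2\big(\kappa(\beta)+r^{2/3}N^{1/3}\big).$$

**Comment.** The law $q$ may be discrete or singular, and $\psi(\varepsilon_1)$ need not have any moments. The design may be collinear, and $K$ may exceed $N$.

**Theorem 4.2.** Let $Q_s$ be standard normal and $\beta=0$, so that $\kappa(\beta)=0$.

(a) There are universal constants $c>0$ and $n_0$ such that the following holds. Let $X$ be the indicator design of $K$ groups of size $n\ge n_0$, so that $N=nK$. Then for some symmetric law on $[-1,1]$,
$$E\|X(\beta^*-\beta)\|^2\ge cK^{2/3}N^{1/3}.$$

(b) Consider the location model $y_i=\beta+\varepsilon_i$, and let $0<\gamma_N\to0$. Among the symmetric laws on $[-1,1]$, with the weak topology, there is a dense $G_\delta$ set of laws for which
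$$P\big(|\beta^*-\beta|>\gamma_NN^{-1/3}\big)>\tfrac12\quad\text{for infinitely many }N.$$

### 4.2. Large Sample Properties

**Assumption 4.1.** The objects $K$, $q$, $Q_s$ and $\beta$ are fixed. The rows $x_i$ are uniformly bounded, and $X'X/N$ tends to a positive definite matrix $W$.

#### 4.2.1. Consistency

**Theorem 4.3.** Under Assumption 4.1, $\beta^*-\beta=O_P(N^{-1/3}\ln N)$. If the noise is bounded, then $E\|\beta^*-\beta\|^2=O(N^{-2/3})$.

By Theorem 4.2(b), the exponent $1/3$ cannot be increased, even for a single fixed noise law.

#### 4.2.2. Convergence in Distribution

**Theorem 4.4.** Let Assumption 4.1 hold, and let $q$ have a density that is nonincreasing on $(0,\infty)$. Define $T_N$ by $G(T_N)=1/N$.

(a) We have $\beta^*-\beta=O_P\big((N\,I(T_N))^{-1/2}\big)$.

(b) We have $I(t_0)<\infty$ if and only if $E\psi'(\varepsilon_1)<\infty$. In that case $E\psi(\varepsilon_1)^2<\infty$, and if $\beta$ is interior to $C_s$, then
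$$\sqrt N(\beta^*-\beta)\xrightarrow{D}\mathcal N(0,\tau^2W^{-1}).$$

(c) If $I(t_0)=\infty$, then $\sqrt N(\beta^*-\beta)\to0$ in probability.

**Comment.** The density need not be continuous, bounded or log-concave. For normal noise, (b) recovers the covariance stated in [1]. For Laplace noise, the true covariance is strictly smaller.

## 5. Method Comparison

### 5.1. Least Squares

The prediction risk of least squares is $\sigma^2r$. Theorem 4.2(a) shows that using an irregular noise law as the prior can cost a factor of order $(N/r)^{1/3}$.

Under the hypotheses of Theorem 4.4, the entropic estimator is never slower in order than least squares, and it can be faster. In the example of Section 3.3, part (a) gives the rate $N^{-1/\alpha}$ for $1\le\alpha<2$ and $(N\ln N)^{-1/2}$ for $\alpha=2$. These are the classical rates of nonregular location estimation [15].

### 5.2. GME with a Wide Support

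The root-$N$ theorem of [5] is consistent with Theorem 4.2. When the prior's range is strictly wider than the range of the errors, $\psi$ and its derivatives are bounded wherever the errors fall. This rules out both the slow rates and the fast rates found here.

## 6. Conclusions

For bounded symmetric noise used as its own prior, the worst-case prediction risk of the entropic estimator has order $r^{2/3}N^{1/3}$, apart from the cost of the signal. Unimodality restores a root-$N$ normal limit for regular designs and interior signals, and the integral $I$ decides whether that limit is degenerate. We do not determine whether the logarithm in Theorem 4.3 is needed, nor the limit law at the faster scale in Theorem 4.4(c).

## Appendix 1: Auxiliary Results

The positive constants $c,C$ may change from line to line. They are universal in Lemmas A.1–A.3 and in the proof of Theorem 4.1. Elsewhere they may depend on the fixed objects, but not on $N$.

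We write $E_t$ for expectation when $V\sim q_t$. The laws $q_t$ increase stochastically with $t$. We also write $\varepsilon_i=\xi_ia_i$, where $a_i=|\varepsilon_i|$ and the $\xi_i$ are i.i.d. fair signs independent of the $a_i$.

From the definitions,
$$dq=G(t)e^{-t(v-m(t))}dq_t,\qquad G'(t)=-t\sigma_t^2G(t).\tag{2}$$
The first identity gives Chernoff's bounds: for $0\le t<t_0$ and $d,u\ge0$,
$$P(|\varepsilon_1|\ge m(t)-d)\le2e^{td}G(t),\qquad P(\rho(\varepsilon_1)>u)\le2e^{-u}.\tag{3}$$
If $b<\infty$, then $\rho(b)=-\ln q(\{b\})$ and $\rho=\infty$ outside $[-b,b]$. So $G$ decreases on $[0,t_0)$ from $1$ to $q(\{b\})$. The limit is $0$ if $b=\infty$.

We use the following standard maximal inequality. If the $Z_i$ are independent and $\mathcal S$ is a family of index sets with VC dimension at most $\nu$, where $\nu\ge1$, then
$$E\sup_{S\in\mathcal S}\Big|\sum_{i\in S}(Z_i-EZ_i)\Big|\le C\Big(\nu\sum_iEZ_i^2\Big)^{1/2}.\tag{4}$$
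It follows from symmetrization, the entropy integral, and the VC covering bound applied with weights $Z_i^2$ [16, Lemma 2.3.1, Corollary 2.2.8, Theorem 2.6.4].

**Clipping.** For $0<T<t_0$, let $\bar\psi$ equal $\psi$ on $[-m(T),m(T)]$ and $T\operatorname{sgn}v$ elsewhere. Put
$$\bar\rho(v)=\int_0^v\bar\psi,\qquad\phi=\rho-\bar\rho,\qquad B(v,d)=\bar\rho(v-d)-\bar\rho(v)+d\bar\psi(v).$$
Then $B\ge0$ and $B(-v,d)=B(v,-d)$. For $d\ge0$,
$$B(v,d)=\int_0^d[\bar\psi(v)-\bar\psi(v-w)]\,dw=\int_0^d(d-w)\bar\psi'(v-w)\,dw.\tag{5}$$
The function $\phi$ is even and convex, and $0\le\phi\le(\rho-\rho(m(T)))_+$. Hence (3) gives
$$E\bar\psi(\varepsilon_1)^2\le4I(T),\qquad E\phi(\varepsilon_1)\le2G(T),\qquad E\phi(\varepsilon_1)^2\le4G(T).\tag{6}$$

The first lemma finds a short interval that carries mass of $q$ and near which the score rises steeply.

**Lemma A.1.** Let $k\in\{1,2\}$, and let $t$ maximize $s^kG(s)$ on $[0,T]$. Put $\Delta=[m(t)-2/t,\,m(t)+2/t]$. Then:

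(i) $\sigma_t^2\le2/t^2$ and $m(t)-m(t/2)\le3/t$.

(ii) $q(\Delta)\ge G(t)/15$.

(iii) For each $v\in\Delta$ there is a sign $\varsigma(v)$ such that $B(v,\varsigma(v)d)\ge td/8$ for all $d\ge10/t$.

**Proof.** The derivative of $s^kG(s)$ at $t$ is nonnegative, so $t^2\sigma_t^2\le k$ by (2). Also,
$$\frac t2\,[m(t)-m(t/2)]\le\int_{t/2}^ts\sigma_s^2\,ds=\ln\frac{G(t/2)}{G(t)}\le k\ln2.$$
This proves (i). Chebyshev's inequality gives $q_t(\Delta)\ge1/2$, and then (2) gives $q(\Delta)\ge e^{-2}G(t)/2$, which proves (ii).

For (iii), let $w\ge5/t$. Then $v-w\le m(t/2)$ and $v+w\ge m(t)$, so $\bar\psi(v-w)\le t/2$ and $\bar\psi(v+w)\ge t$. Take $\varsigma=1$ if $\bar\psi(v)\ge3t/4$, and $\varsigma=-1$ otherwise. Then $|\bar\psi(v-\varsigma w)-\bar\psi(v)|\ge t/4$. Integrate over $w\in[d/2,d]$. ∎

**Lemma A.2.** Let $\mathcal X\subset\mathbb R^N$ be a subspace of dimension $r\ge1$, and let
$$H=\sup_{g\in\mathcal X}\ \sum_{i:\,a_i>m(T)}[\phi(\varepsilon_i)-\phi(\varepsilon_i-g_i)].$$
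Then $EH\le C\sqrt{rNG(T)}$.

**Proof.** Condition on the $a_i$. Put $h_i=\phi(a_i)/\phi'(a_i)$ if $m(T)<a_i<b$, and $h_i=0$ otherwise. We claim that, whenever $a_i>m(T)$,
$$\phi(a_i)-\phi(a_i-d)\le\frac{\phi(a_i)}2\int_{-1}^1\operatorname{sgn}(d-uh_i)\,du\qquad(d\in\mathbb R).$$
If $a_i<b$, convexity and $\phi\ge0$ bound the left side by $\phi(a_i)\min(1,d/h_i)$. The right side is $\phi(a_i)$ times the value of $d/h_i$ clipped to $[-1,1]$. If $a_i=b$, the left side is $-\infty$ for $d<0$, zero for $d=0$, and at most $\phi(a_i)$ for $d>0$. This proves the claim.

The right side is odd in $d$. Taking $d=\xi_ig_i$ gives
$$H\le\sup_{w\in\mathcal X+\mathbb Rh}\ \sum_i\xi_i\phi(a_i)\operatorname{sgn}w_i .$$
The sets $\{i:w_i>0\}$ form a class of VC dimension at most $r+1$. Apply (4) conditionally, and then use (6) and Jensen's inequality. ∎

**Lemma A.3.** Let $\mathcal X$ be as above. Let $\chi_i$ be i.i.d. Bernoulli$(p)$ variables independent of the signs, with $p>0$, and put
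$$n(g)=\Big(\frac1p\sum_i\chi_i(\xi_ig_i)_+^2\Big)^{1/2}.$$
Then
$$E\sup_{g\in\mathcal X,\ \|g\|_\infty\le2}\big[\|g\|^2/16-n(g)^2\big]\le Cr/p .$$

**Proof.** The function $n$ is subadditive and positively homogeneous, and $En(g)^2=\|g\|^2/2$. For $R>0$ let
$$\mathcal K=\{g\in\mathcal X:\|g\|\le R,\ \|g\|_\infty\le2\}.$$
This is a symmetric convex body in $\mathcal X$. By the volume bound, there is a set $\mathcal M\subset\mathcal K$ of at most $21^r$ points with $\mathcal K\subset\mathcal M+\mathcal K/10$.

For $g\in\mathcal K$, the summands of $n(g)^2$ lie in $[0,4/p]$ and have total variance at most $4R^2/p$. By Bernstein's inequality, except with probability $2\cdot21^re^{-cpR^2}$,
$$\big|n(g)^2-\|g\|^2/2\big|\le R^2/8\quad\text{for all }g\in\mathcal M .$$
On this event, $\sup_{\mathcal K}n\le\frac{10}9\sqrt{5/8}\,R\le R$.

If $g\in\mathcal K$ has norm $R$, its net point $g'$ has norm at least $0.9R$. So $n(g')\ge R/2$, and $n(g)\ge R/2-R/10\ge R/4$. By scaling, $n(g)\ge\|g\|/4$ whenever $\|g\|\ge R$ and $\|g\|_\infty\le2$. Thus the supremum in the lemma is at most $R^2/16$ on this event. Integrating the tail bound finishes the proof. ∎

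**Lemma A.4.** Under Assumption 4.1 there is $c_0>0$ such that the following holds for all large $N$. For any $0<T<t_0$, any $d>0$, and any function $Z$ with $0\le Z(v)\le B(v,d)$ and $EZ(\varepsilon_1)>0$,
$$P\Big(\|\beta^*-\beta\|\ge\frac d{c_0}\Big)\le C\,\frac{\kappa(\beta)+NG(T)+d\sqrt{NI(T)}+\sqrt{N\,EZ(\varepsilon_1)^2}}{N\,EZ(\varepsilon_1)} .$$

**Proof.** The rows are bounded and $X'X/N\to W>0$. So there is $c_0>0$ such that, for large $N$ and every unit vector $u$, at least $c_0N$ indices satisfy $|x_i'u|\ge c_0$.

Suppose $\|\beta^*-\beta\|\ge d/c_0$. By (1) and convexity, some $u$ of norm $d/c_0$ satisfies
$$\begin{aligned}\kappa(\beta)&\ge\sum_i[\rho(\varepsilon_i-x_i'u)-\rho(\varepsilon_i)]\\&\ge\sum_{x_i'u\ge d}Z(\varepsilon_i)+\sum_{x_i'u\le-d}Z(-\varepsilon_i)-u'\sum_ix_i\bar\psi(\varepsilon_i)-\sum_i\phi(\varepsilon_i).\end{aligned}$$
For each $u$ of this norm, the first two sums have total mean at least $c_0N\,EZ(\varepsilon_1)$. Their deviations are bounded uniformly in $u$ by (4), with $\nu=K+1$. The last two terms are bounded in mean, uniformly in $u$, by (6). Markov's inequality gives the result. ∎

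## Appendix 2: Proofs of the Theorems

### Proof of Theorem 4.1

Dividing $y$ and $X$ by $b$, we may take $b=1$. We may also assume $r\ge1$. Put
$$g=X(\beta^*-\beta),\qquad\eta=(r/N)^{1/3},\qquad\text{so that}\quad N\eta^2=r/\eta=r^{2/3}N^{1/3}.$$
Errors and residuals lie in $[-1,1]$, so $\|g\|_\infty\le2$. This settles the case $\eta>1/4$. Assume $\eta\le1/4$.

If $q(\{1\})\ge\eta$, take $\chi_i=1\{a_i=1\}$ in Lemma A.3. When $a_i=1$, the constraint $|\varepsilon_i-g_i|\le1$ forces $\xi_ig_i\ge0$. Hence $n(-g)=0$, and $E\|g\|^2\le Cr/\eta$.

Otherwise, choose $T$ with $G(T)=\eta$. Let $t$ be given by Lemma A.1 with $k=1$, and put $A=\max(1,tG(t))$. Since $T\eta\le A$, (6) gives
$$E\bar\psi(\varepsilon_1)^2\le4AT\le4A^2/\eta.\tag{7}$$
For $a\ge0$, define
$$B^+(a,d)=B(a,d)+\phi(a-d)\,1\{a\le m(T)\}.$$
When $a\le m(T)$, this equals $\rho(a-d)-\rho(a)+d\psi(a)$. With $\mathcal X$ the column space of $X$, inequality (1) yields
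$$\sum_iB^+(a_i,\xi_ig_i)\le\kappa(\beta)+\sum_i\bar\psi(\varepsilon_i)g_i+H.\tag{8}$$

*Step 1: curvature near $m(t)$.* Let $v\in J$ and $s=\psi(v)$. Then $E_s(V-v)_+=E_s(v-V)_+$. By stochastic monotonicity, the first of these is at most $E_t|V-v|$ when $s\le t$, and the second is at most $E_t|V-v|$ when $s\ge t$. Since $|V-v|\le2$,
$$\frac1{\psi'(v)}=E_s(V-v)^2\le4E_t|V-v|\le4\big(|v-m(t)|+\sigma_t\big).\tag{9}$$
Also $\psi'\ge1$ on $J$, because every $q_s$ has variance at most one.

*Step 2: a lower bound for $B^+$.* We find a set $D$, with $p:=P(a_1\in D)\ge c\eta$, and a sign $\varsigma$ such that
$$B^+(a,d)\ge\frac{cA}p\big[(\varsigma d)_+^2-400\eta^2\big]_+\qquad(a\in D,\ |d|\le2).\tag{10}$$
If $A\le30$, take $D=[0,m(T)]$. Then $p\ge1-2\eta\ge1/2$ and $B^+(a,d)\ge d^2/2$, which gives (10).

Now let $A=tG(t)>30$. Since $v\in\Delta$ implies $|v|\in\Delta$, we have $P(a_1\in\Delta)\ge G(t)/15$. For nonnegative $a\in\Delta$, Lemma A.1(iii) gives
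$$B^+(a,\varsigma(a)d)\ge ctd^2\tag{11}$$
for $10/t\le d\le2$. By (9), $\psi'\ge ct$ at all points of $J$ within $12/t$ of $m(t)$. So if also $a\le m(T)$, then (11) holds for all $0\le d\le2$. There are two cases.

- If $G(t)\ge60\eta$, keep only those $a\in\Delta$ with $a\le m(T)$. By (3), they have probability at least $G(t)/15-2\eta\ge G(t)/30$.
- If $G(t)<60\eta$, keep all of them. Here $t>1/(2\eta)$, so the bracket in (10) vanishes for $|d|\le10/t$.

Among the retained points, let $D$ be the set on which $\varsigma(a)$ takes its more probable value. Then $p\ge G(t)/60\ge\eta/60$ and $t\ge A/(60p)$. This proves (10).

*Step 3: conclusion.* Apply Lemma A.3 to $\varsigma g$, with $\chi_i=1\{a_i\in D\}$. By (10), the left side of (8) has expectation at least
$$cA\big(E\|g\|^2-CN\eta^2\big).$$
The projection of $(\bar\psi(\varepsilon_i))_i$ onto $\mathcal X$ has expected squared norm $rE\bar\psi(\varepsilon_1)^2$. So by (7),
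$$E\sum_i\bar\psi(\varepsilon_i)g_i\le2A\big(N\eta^2\,E\|g\|^2\big)^{1/2}.$$
Lemma A.2 gives $EH\le C\sqrt{rN\eta}=CN\eta^2$. Dividing by $A\ge1$, we obtain
$$E\|g\|^2\le C\Big[\kappa(\beta)+N\eta^2+\big(N\eta^2E\|g\|^2\big)^{1/2}\Big].$$
The theorem follows. ∎

### Proof of Theorem 4.2

We work first in the location model. For $\theta>0$, consider the open set of samples
$$\mathcal E(q,\theta)=\Big\{\varepsilon:\ \varepsilon_i-\theta\in J\text{ for all }i,\ \ \sum_i\psi(\varepsilon_i-\theta)>\theta\Big\}.$$
On this set $F'(\theta)<0$, so $\beta^*>\theta$. By symmetry, $P(\mathcal E)>1/4$ implies $P(|\beta^*|>\theta)>1/2$.

Fix $0<b_0<1$ and a symmetric law $q^0$ on $(-b_0,b_0)$ whose density is bounded above and below by positive multiples of $(b_0-|v|)^3$. Put $a=(1+b_0)/2$ and $\delta=N^{-1/3}$. Let $q$ place

- mass $\delta$ at each of the points $\pm a$ and $\pm(a+\delta)$,
- mass $e^{-1/\delta}$ at each of $\pm1$,
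- the remaining mass according to $q^0$.

We show that $P(\mathcal E(q,c\delta))>1/4$ for all large $N$. All constants depend only on $q^0$.

*Size of the score.* Convexity gives $\psi(v)(1-v)\le\rho(1)=1/\delta$. So $0\le\psi\le C_1/\delta$ on $[0,a+2\delta]$, for some $C_1\ge1$. The conditional mean of $q_t$ on the pair $\{a,a+\delta\}$ is
$$\bar a_t=a+\frac\delta{1+e^{-t\delta}}.$$
At $t=1/(2\delta)$ we have
$$m(t)\le\bar a_t+q_t(\{1\})\le a+0.63\delta+e^{-1/(2\delta)}.$$
Therefore $\psi\ge1/(2\delta)$ on $[a+0.7\delta,1)$.

*Curvature at the pair.* Put $c_1=1/(2+2e^{C_1})<1/7$. Let $v$ be within $c_1\delta$ of $a$ or of $a+\delta$, and let $t=\psi(v)$. Then $a+\delta/2\le\bar a_t\le a+(1-2c_1)\delta$, so $|v-\bar a_t|\ge c_1\delta$. Since $q_t$ has mean $v$, it must put mass at least $c_1\delta/2$ outside the pair. All that mass is at distance at least $(1-b_0)/4$ from $v$. Hence $\sigma_t^2\ge c\delta$, that is, $\psi'(v)\le C/\delta$.

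*Curvature on the continuous part.* Let $0\le v\le b_0+\delta$ and $t=\psi(v)$. Direct integration shows that the tilt of $q^0$ has density at most $C(1+t)$, and a nonnegative mean of at least $b_0-C/(1+t)$. The tilt of the atomic part has mean at least $a\tanh(at)$, which exceeds $(a+b_0)/2$ once $t\ge C_2$.

Since $v$ is a mixture of these two means, for $t\ge C_2$ the continuous part has $q_t$-mass at least $c$, and $v\ge b_0-C/(1+t)$. Both statements are immediate for $t\le C_2$. The density bound then gives $\sigma_t^2\ge c(1+t)^{-2}$. Together with $t\le C_1/\delta$, this yields
$$\psi'(v)\le C\max(b_0-v,\delta)^{-2}.$$
Consequently $\psi'(v-w)\le C(b_0-|v|)^{-2}$ for $|v|<b_0$ and $|w|\le\delta$. This bound is integrable under $q^0$.

*Normal approximation.* With probability tending to one, no error equals $\pm1$. Conditionally on this event the errors remain i.i.d. and symmetric. Let $\theta=c_2\delta$ with $c_2\le c_1$, and let $Y_i=\psi(\varepsilon_i-\theta)$. The preceding bounds give
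$$|EY_1|\le C\theta,\qquad|Y_1|\le C_1/\delta,\qquad\operatorname{Var}Y_1\ge1/(5\delta).$$
So $\sum_iY_i-\theta$ has mean at least $-Cc_2\delta^{-2}$ and standard deviation at least $\delta^{-2}/\sqrt5$. The Berry–Esseen error is $O(\delta)$. For small $c_2$ and large $N$, we conclude that $P(\mathcal E(q,\theta))>1/4$.

*Part (a).* Fix one $q^0$. The problem separates into $K$ location problems of size $n$. With $\delta=n^{-1/3}$, the risk is at least $cKn\cdot n^{-2/3}=cK^{2/3}N^{1/3}$.

*Part (b).* Let $O_N$ be the set of nondegenerate laws $q$ such that $q^{\otimes N}(\mathcal E(q,\theta))>1/4$ for some $\theta>\gamma_NN^{-1/3}$.

This set is open. Given such $q$ and $\theta$, choose an open set $U$ of probability greater than $1/4$ whose closure is compact and contained in $\mathcal E(q,\theta)$. If $q^{(j)}\to q$ weakly, the mean functions converge pointwise. Their inverses then converge uniformly on compact subsets of $J$. So $U\subset\mathcal E(q^{(j)},\theta)$ eventually, and the portmanteau theorem gives $q^{(j)}\in O_N$ eventually.

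The laws $q^0$ are weakly dense: shrink a given law, smooth it, and mix in a little of the density proportional to $(b_0-|v|)^3$. The laws constructed above tend to $q^0$ and belong to $O_N$ for large $N$. So each union $\bigcup_{N\ge n}O_N$ is open and dense in the compact metrizable space of symmetric laws on $[-1,1]$. Baire's theorem completes the proof. ∎

### Proof of Theorem 4.3

The bounded case follows from Theorem 4.1, so let $J=\mathbb R$. Fix $\omega\ge1$, let $N$ be large, and put
$$\ell=\ln N,\qquad d=\omega N^{-1/3}\ell .$$
The constants below do not depend on $\omega$.

Choose $T$ with $G(T)=\ell^2/N$. Then $m(T)\to\infty$. Also $m(T)\le C\ell$, because $\rho$ grows at least linearly. Let $t$ be given by Lemma A.1 with $k=2$, and put $M=t^2G(t)$. On $[0,T]$ we have $G(s)\le\min(1,M/s^2)$, and $T^2\le MN$. Hence $I(T)\le\ell M$.

Suppose $B(\cdot,d)\ge\zeta>0$ on a set $D$ with $q(D)=p>0$. Lemma A.4, with $Z=\zeta1_D$, gives
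$$P\Big(\|\beta^*-\beta\|\ge\frac d{c_0}\Big)\le C\Big[\frac{\ell^2+d\sqrt{N\ell M}}{N\zeta p}+\frac1{\sqrt{Np}}\Big].\tag{12}$$
It suffices to bound the right side by $C/\omega+o(1)$ in each of three cases.

*Case 1: $M\le N^{1/3}\ell$.* Take a fixed bounded set $D$ of positive probability. By (5), we may take $\zeta=cd^2$. This gives the bound.

*Case 2: $M>N^{1/3}\ell$ and $t\ge10/d$.* Take $\zeta=td/8$ and $D=\{v:B(v,d)\ge\zeta\}$. By Lemma A.1, $D\cup(-D)\supset\Delta$, so $p\ge G(t)/30$. Since $NG(t)\ge\ell^2$, we get
$$Np\ge c\ell^2,\qquad N\zeta p\ge cd\sqrt{NM}\sqrt{NG(t)}\ge c\,d\,\ell\sqrt{NM}.$$
So (12) is $o(1)$.

*Case 3: $M>N^{1/3}\ell$ and $t<10/d$.* Here $t\ge\sqrt M\ge N^{1/6}$. Put $U=t(V-m(t))$ and $h=td/2<5$, and let
$$D=\{-4\ell\le U\le h\}=[m(t)-4\ell/t,\ m(t)+d/2].$$
By convexity of $\Lambda$ and Lemma A.1(i),
$$E_te^{-U/2}=e^{\Lambda(t/2)-\Lambda(t)+tm(t)/2}\le e^{3/2}.$$
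So $E_t[h-U;\,U<-4\ell]\le C/N\le h/2$. Since $E_t(h-U)=h$, it follows that $E_t[h-U;D]\ge h/2$. Using $h-U\le e^5e^{-U}$ and (2),
$$p=G(t)\,E_t[e^{-U};D]\ge c\,G(t)\,td .$$

Next let $m(t)-5\ell/t\le v\le m(t)$ and $s=\psi(v)$. For large $N$ we have $0<v\le C\ell$ and $0<s\le t$. Stochastic monotonicity and Lemma A.1(i) give
$$E_s(V-v)_+^2\le E_t(V-v)^2\le C\ell^2/t^2,\qquad E_s(v-V)_+=E_s(V-v)_+\le C\ell/t .$$
Since $q$ has exponential tails, for a large constant $C_3$ we have
$$E_s[(v-V)^2;V<-C_3\ell]\le E_0[(v-V)^2;V<-C_3\ell]\le1/N .$$
Therefore
$$\sigma_s^2\le\frac{C\ell^2}{t^2}+(v+C_3\ell)\frac{C\ell}t+\frac1N\le\frac{C\ell^2}t .$$
So $\psi'\ge ct/\ell^2$ on this range of $v$. The range contains $D-w$ for every $w\in[d/2,d]$. By (5), we may take $\zeta=ctd^2/\ell^2$.

Thus $N\zeta p\ge cNMd^3/\ell^2\ge cN^{1/3}$, and $Np\ge cNd^2\to\infty$. The remaining term in (12) is at most
$$\frac{C\ell^{5/2}}{d^2\sqrt{NM}}\le\frac C{\omega^2}.$$
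This completes the proof. ∎

### Proof of Theorem 4.4

Let $f$ be the density, and define $t_1>0$ by $t_1m(t_1)=2$.

*Step 1: comparing $f(m(t))$ with $tG(t)$.* For $t\ge t_1$, monotonicity of $f$ and (2) give
$$f(m(t)-1/t)\le t\,q\big([m(t)-2/t,\ m(t)-1/t]\big)\le e^2tG(t).\tag{13}$$
So the density of $q_t$ is at most $e^3t$ within $1/t$ of its mean. It follows that
$$E_t(V-m(t))_+=\tfrac12E_t|V-m(t)|\ge c_3/t$$
for a universal $c_3>0$.

Suppose in addition that $t\sigma_t\le2$, and put $L=8/c_3$. The event $V-m(t)>L/t$ contributes at most $4/(Lt)=c_3/(2t)$ to this expectation. Hence
$$\frac{c_3}{2t}\le\Big(\frac Lt\Big)^2e^L\,\frac{f(m(t))}{G(t)},$$
that is, $f(m(t))\ge ctG(t)$.

Such values of $t$ carry a large share of the integral $I$. By (2) and integration by parts,
$$\int_0^T(t\sigma_t)^2\,tG(t)\,dt=-\int_0^Tt^2G'(t)\,dt\le2I(T).$$
So the set $\{t\sigma_t>2\}$ contributes at most half of $I(T)$. For $t_1<T<t_0$ we obtain
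$$\int_{t_1}^Tf(m(t))\,dt\ge c\,\big[I(T)/2-I(t_1)\big].\tag{14}$$

Now $E\psi'(\varepsilon_1)=2\int_0^{t_0}f(m(t))\,dt$. The part over $[0,t_1]$ is finite, because $\psi'$ is bounded on compact subsets of $J$. So (13) and (14) prove the equivalence in (b). By (6), $E\psi(\varepsilon_1)^2\le4I(t_0)$.

*Step 2: parts (a) and (c).* Fix $\omega\ge1$. Take $T=T_N$, $d=\omega(NI(T))^{-1/2}$ and $Z=B(\cdot,d)$. Then $T\to t_0$ and $d\to0$. For large $N$ and $0\le w\le d$,
$$E\bar\psi'(\varepsilon_1-w)=\int_{-T}^Tf(m(t)+w)\,dt\ge\int_{t_1}^Tf(m(t)-w)\,dt\ge\int_{t_1}^Tf(m(t))\,dt\ge cI(T).$$
The last inequality follows from (14) if $I(t_0)=\infty$, and from the positivity of $f$ on $J$ otherwise. By (5), $N\,EZ(\varepsilon_1)\ge c\omega^2$.

Since $G$ decreases, $I(T)\ge T^2/(2N)$. So $Z\le2Td\le3\omega$, and $EZ(\varepsilon_1)^2\le3\omega\,EZ(\varepsilon_1)$. Lemma A.4 now gives
$$P(\|\beta^*-\beta\|\ge d/c_0)\le C\omega^{-1/2},$$
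with $C$ independent of $\omega$. This proves (a), and (c) follows from it.

*Step 3: the normal limit.* Assume $I(t_0)<\infty$, and put $\mu=E\psi'(\varepsilon_1)$. Restrict $u$ to a fixed ball, and let $w_i=x_i'u/\sqrt N$. Then $|w_i|\le d:=C_4/\sqrt N$ for a constant $C_4$. Take $T=\min(t_0,1/d)$, with no clipping if $T=t_0$.

If $t_0=\infty$, then $T^2G(T)\to0$, because $G$ decreases and $I(\infty)<\infty$. By (3),
$$P\big(\max_i|\varepsilon_i|\ge m(T)-d\big)\le2eNG(T)\to0 .$$
In either case, with probability tending to one, the following holds on the whole ball:
$$\sum_i[\rho(\varepsilon_i-w_i)-\rho(\varepsilon_i)]=-u'U_N+\sum_iw_i^2\int_0^1(1-\theta)\bar\psi'(\varepsilon_i-\theta w_i)\,d\theta .$$
Here $U_N=N^{-1/2}\sum_ix_i\psi(\varepsilon_i)$.

Let $w=w^{(N)}$ be any sequence with $|w|\le d$. Then $\bar\psi'(\varepsilon_1-w)\to\psi'(\varepsilon_1)$ almost surely. The means $\int_{-T}^Tf(m(t)+w)\,dt$ also converge to $\mu$:

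- The part over $|t|\le t_1$ equals $E[\psi'(\varepsilon_1-w);\,|\varepsilon_1-w|\le m(t_1)]$, and bounded convergence applies.
- For $t_1<|t|<T$ we have $|w|\le1/|t|$. So (13) bounds the integrand by the integrable function $e^2|t|G(|t|)$. The integrand converges almost everywhere, because $f$ is monotone on each half-line.

By Scheffé's lemma,
$$\sup_{|w|\le d}E\big|\bar\psi'(\varepsilon_1-w)-\psi'(\varepsilon_1)\big|\to0 .$$
The weak law with bounded weights gives $\sum_iw_i^2\psi'(\varepsilon_i)\to\mu\,u'Wu$ in probability. Since $\beta$ is interior to $C_s$, the function $\kappa$ is continuous at $\beta$. So for each $u$,
$$F(\beta+u/\sqrt N)-F(\beta)=-u'U_N+\frac\mu2\,u'Wu+o_P(1).$$

The left side is convex in $u$, and it is finite on each fixed ball with probability tending to one. For convex processes, a pointwise quadratic expansion with a tight linear term is uniform on compact sets, and the minimizer is within $o_P(1)$ of the minimizer of the quadratic [7, Lemmas 1–2 and Basic Corollary]. Thus
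$$\sqrt N(\beta^*-\beta)=\mu^{-1}W^{-1}U_N+o_P(1).$$
By Lindeberg's theorem, $U_N\xrightarrow{D}\mathcal N\big(0,E\psi(\varepsilon_1)^2\,W\big)$. This proves (b). ∎
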